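# Doubly robust coupled generation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sentence can be generated from a label directly, by a conditional language model, or indirectly, by an unconditional language model and a classifier. Dai, Shen and Wong couple the two by keeping whichever validates better. This article shows that they can be coupled so that their errors multiply. Suppose that a sentence has $T$ words, the direct model has error at most $\epsilon_f$ per word, and the indirect model has average error $\epsilon_b$ per prefix. Selection guarantees a squared Hellinger error of order $T\min(\epsilon_f,\epsilon_b)$ for the whole sentence. We construct a generator of polynomial cost that also attains $(T\epsilon_f\epsilon_b)^{1/2}$, and prove that the resulting rate is minimax optimal at any cost. We find the optimal rate under every moment condition on the direct error as well. Behind these rates is a single functional of the two error sequences, which determines the cost of generation up to a polynomial factor. Finally, both models can be trained on synthetic pairs. Real labels are then needed only for a classifier of complete sentences, estimation errors do not accumulate along the sentence, and the approximation errors of the two models enter through their product.

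**Keywords:** Double robustness, Minimax rates, Query complexity, Semisupervised generation, Sequential Monte Carlo.

## 1 Introduction

Conditional generation asks for a sentence $X$ drawn from its distribution given a label $Y$. When the label is a list of attributes, an embedding or another text, each of its values may be exponentially rare. One cannot then write sentences at random and wait for one that fits. The sentence must be steered as it is written, and small steering errors may add up over its $T$ words.

Dai, Shen and Wong [5] study two ways of steering. Their direct generator models the next word given the label. Their indirect generator applies Bayes' rule to a classifier and an unconditional language model, and so benefits from unlabeled data. Their coupled generator selects one of the two. Three matters remain unresolved.

- Their sentence-level bound for the indirect generator concerns a formula normalized over all sentences. The version that can be run is controlled only word by word.
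- Selection discards one model, and it is unknown what could be gained by using both.
- They leave open how the direct model can use unlabeled data without acquiring a bias under misspecification.

Later work has treated the two routes separately. For direct models, maximum likelihood avoids error accumulation when the model is correct [6], but practical learners amplify misspecification by a factor growing with $T$ [10, 14]. For indirect models, word-by-word guidance [20] has been refined by twisted sequential Monte Carlo [22] and by backtracking [15], which builds on [17]. The guarantees in [15] require control of the multiplicative error of the classifier, and those in [23] require a uniformly small Bellman error. The closest result to ours is that of Golowich et al. [7]. It allows heavy-tailed errors, but it charges the probability of a large classifier error at every position, however good the proposal model is.

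Our main contribution is to determine how well the two models can be combined. We give a generator whose error is bounded by products of a direct error and an indirect error, and we prove matching lower bounds. If both errors are of order $1/n$, the guarantee for selection needs $n\gg T$, whereas the new generator needs $n\gg T^{1/2}$. Products of errors are familiar from doubly robust estimation [13], and [11] uses double robustness to remove confounding when training a generator. To our knowledge, no such property was known for a direct and an indirect generator.

We also show that the cost of generation is governed by the loss that the direct model accumulates while the indirect model is unreliable. A lower bound for each prescribed pair of error sequences shows that this is the right quantity. It leads to a training method that attains the sentence-level rate of [5] at polynomial decoding cost.

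Section 2 constructs the generator, and Section 3 gives the upper and lower bounds. Section 4 treats training with unlabeled data. Section 5 compares the methods in an example. Proofs are in the Appendix.

## 2 Methods

Let $X=X_{1:T}$ take values in $\mathcal D^T$ for a finite dictionary $\mathcal D$, and let $Y$ take values in a $\sigma$-finite measure space. We write $p^0$ for their true joint density and for its marginals and conditionals. Until Section 4, the fitted models are fixed and arbitrary.

**Direct generator.** This is a strictly positive next-word law $r(x_t|x_{1:t-1},y)$. Products of consecutive terms are written $r(x_{u+1:t}|x_{1:u},y)$ and $r(x_{1:t}|y)$.

**Indirect generator.** This consists of a language model $m$ and a classifier $c(y|x_{1:t})$, which is a density in $y$ for each prefix. They define joint densities
$$q_t(x_{1:t},y)=m(x_{1:t})\,c(y|x_{1:t}),\qquad t=1,\dots,T,$$
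which need not be marginals of one another. The sentence-level generator of [5] normalizes $q_T$ over $x$. The word-by-word generator normalizes each $q_t$ over $x_t$.

**Coupled generator.** Consider the hybrids that use the indirect model for the first $s$ words and the direct model afterwards:
$$g_s(x,y)=q_s(x_{1:s},y)\,r(x_{s+1:T}|x_{1:s},y),\qquad g_0(x,y)=p^0(y)\,r(x|y).$$
Selection uses only $g_0$ and $g_T$. Our generator maintains $N$ weighted prefixes and divides its effort among all the hybrids. Put $w_0=1$ and $w_u(x)=q_u(x_{1:u},y)/r(x_{1:u}|y)$ for $u\ge1$. The algorithm also takes a target joint density $g$, usually one of the $g_s$.

**Algorithm 1 (Coupled generation given $y$):**

**Step 1 (Initialization):** Take $N$ empty prefixes $\xi^i$ with weights $W^i=1/N$. Perform Steps 2 and 3 for $t=1,\dots,T$.

**Step 2 (Allocation):** Compute
$$\pi^i=\frac1t\sum_{u=0}^{t-1}\frac{W^iw_u(\xi^i)}{\sum_jW^jw_u(\xi^j)},\tag{1}$$
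replacing any term with zero denominator by the term $u=0$.

**Step 3 (Extension):** Form $N$ new prefixes independently. For each, draw $I\sim\pi$, append to $\xi^I$ a word drawn from $r(\cdot|\xi^I,y)$, and assign the weight $W^I/(N\pi^I)$.

**Step 4 (Output):** Return $\xi^i$ with probability proportional to $W^ig(\xi^i,y)/r(\xi^i|y)$. If all these numbers vanish, return $\xi^1$.

Let $\hat p_g(\cdot|y)$ be the law of the output. A *query* evaluates the classifier at one prefix and label, or returns one next-word law of $r$ or $m$. With target $g_s$, the algorithm makes at most $3NT$ queries.

Multiplying $q_t$ or $g$ by a factor depending only on $t$ and $y$ changes nothing. Thus $p^0(y)$ need not be known. An unnormalized process reward model for a fixed prompt is covered by taking $Y$ constant.

Resampling with auxiliary probabilities goes back to [12], and the mixture (1) follows defensive and multiple importance sampling [9, 19]. The latter was recently used to revisit old prefixes in [18]. Interpolations similar to $g_s$ occur in off-policy evaluation [21].

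## 3 Theory

Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. As in [5], the generation error of $\hat p$ is given by
$$d^2(\hat p)=\mathbb E_Y\,h^2\big(\hat p(\cdot|Y),p^0(\cdot|Y)\big).$$
It always refers to the whole sentence. We write $d_{\rm TV}(\hat p)$ for the corresponding expected total variation distance.

For $(X,Y)\sim p^0$, define the excess log-losses
$$f_t=\log\frac{p^0(X_t|X_{1:t-1},Y)}{r(X_t|X_{1:t-1},Y)},\qquad b_t=\log\frac{p^0(X_{1:t},Y)}{q_t(X_{1:t},Y)},\qquad b_0=0,$$
where $b_t=+\infty$ is allowed. The *barrier* is
$$B=\max_{1\le t\le T}\ \min_{0\le u<t}\ (b_u+f_{u+1}+\dots+f_t).\tag{2}$$
The inner minimum is the loss of the best hybrid on the first $t$ words. Its minimizer depends on the sentence and is unknown to the algorithm.

**Theorem 1 (Generation error).** *For every joint density $g$, every $N\ge1$ and every real $L$,*
$$d(\hat p_g)\le 2h(p^0,g)+\Big\{2P(B>L)+\frac{e^LT^3}{N}\Big\}^{1/2},\tag{3}$$
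$$d_{\rm TV}(\hat p_g)\le 2\,{\rm TV}(p^0,g)+P(B>L)+\Big\{\frac{e^LT^3}{2N}\Big\}^{1/2}.\tag{4}$$

We next express the bound through the usual errors of the two models. Let
$$K_t=\mathbb E(f_t|X_{1:t-1},Y),\qquad \beta_t=h^2(p^0_{X_{1:t},Y},q_t),\qquad \psi_t=(1-e^{-b_t/2})_+^2,$$
with $\beta_0=0$. Here $K_t$ is the next-word Kullback–Leibler error of the direct model. The variable $\psi_t\in[0,1]$ is a pointwise Hellinger loss of the indirect model, and $\mathbb E\psi_t\le\beta_t$. Their expected product is
$$\Pi=\sum_{t=2}^T\mathbb E(K_t\psi_{t-1}).$$

We assume that
$$f_t\le\log\kappa\quad\text{almost surely, for all }t.\tag{5}$$
This can be enforced. Mixing $r$ with the uniform law at weight $\delta\le1/2$ gives $\kappa=|\mathcal D|/\delta$ and raises $K_t$ by at most $2\delta$.

**Theorem 2 (Double robustness).** *Under (5), for every $a\ge2$,*
$$P(B>2a+\log\kappa)\le\frac1{a-1}\sum_{t=2}^T\mathbb E\big(K_t\,1\{b_{t-1}>a\}\big)\le\frac{6\Pi}a.\tag{6}$$
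*Moreover, $h^2(p^0,g_s)\le2(\beta_s+\sum_{t>s}\mathbb EK_t)$ for every $s$, and*
$$\min_{0\le s\le T}d^2(\hat p_{g_s})\le32\Big(\sum_{t=1}^T\beta_t\,\mathbb EK_t\Big)^{1/2}+\frac{24\Pi}a+\frac{2\kappa e^{2a}T^3}N.\tag{7}$$

The first two terms of (7) contain only products. Both vanish if either model is correct, or if the two models err at separated positions. When $\beta_T$ is small, the choice $s=T$ replaces the first term by $8\beta_T$.

For comparison, take a fixed prompt and an exact final reward. The bound in Section 3.1 of [7] is then
$$T(\kappa e^a/N)^{1/2}+\sum_{t<T}P(b_t\ge a)$$
in total variation. By (4) and (6), each classifier failure is now weighted by $K_t/(a-1)$, the error that the direct model makes at that same prefix. Also $P(B>a+\log\kappa)\le\sum_{t<T}P(b_t\ge a)$, so (4) recovers their bound with $T$ times as many particles.

**Remarks:** The index $s$ can be chosen from $V$ validation pairs. For a family of $J$ densities, the $\rho$-estimator $\hat g$ of [2] uses only their values at the observations, and
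$$\mathbb Eh^2(p^0,\hat g)\le C\{\min_gh^2(p^0,g)+V^{-1}\log(2J)\}$$
for an absolute constant $C$. The densities $g_1,\dots,g_T$ are explicit, and so is $g_0$ once $p^0_Y$ is replaced by an estimate $\hat p_Y$. By (3), the selected target satisfies (7) in expectation up to a constant factor, with the additional term $h^2(p^0_Y,\hat p_Y)+V^{-1}\log(2T+2)$.

We turn to optimality, treating the fitted models as black boxes in the spirit of [1]. An *instance* consists of a finite dictionary, a finite label set, $p^0$ and the three models. A *decoder* receives $y$, makes adaptive queries and returns a sentence. Its computation is otherwise unrestricted.

Fix $\epsilon_f,\epsilon_b\in(0,1]$, $\kappa\ge2$ and $v\in[1,\infty]$, and put $\alpha=1-1/v$. Consider all instances satisfying (5) and
$$\Big(\frac1T\sum_{t=1}^T\mathbb EK_t^v\Big)^{1/v}\le\epsilon_f,\qquad\frac1T\sum_{t=1}^T\beta_t\le\epsilon_b,\tag{8}$$
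where $v=\infty$ means that $K_t\le\epsilon_f$ almost surely. Let $R_Q$ be the minimax value of $d^2$ over these instances, among decoders with $Q$ queries. Let $R_Q^*$ be the same quantity when also $\beta_T=0$.

**Theorem 3 (Minimax rates).** *The following hold up to absolute constants.*

*(a) Let*
$$\rho=\min\Big\{1,\ T\epsilon_f,\ T\epsilon_b,\ (T\epsilon_f\epsilon_b^{\alpha})^{1/(1+\alpha)}\Big\}.$$
*Then $R_Q\asymp\rho$ for every $Q\ge6\kappa T^4/\rho$, including $Q=\infty$.*

*(b) Let $\kappa=2$ and $\tau=T\min(\epsilon_b,\epsilon_f\epsilon_b^\alpha)$. If $\{3T/(\epsilon_f\epsilon_b)\}^{12}\le Q\le e^{T\epsilon_f/65}$, then*
$$R_Q^*\asymp\min\{1,\ \tau/\log Q\}.$$

*Algorithm 1 attains both rates, with a randomly chosen $s$ in (a). Both lower bounds use a two-word dictionary and an exact language model. They remain valid if the decoder also receives any fixed number of labeled pairs and draws from the classifier.*

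For $v=\infty$, the new rates are $(T\epsilon_f\epsilon_b)^{1/2}$ and $T\epsilon_f\epsilon_b/\log Q$. For $v=1$, both models may place all their errors on the same words, and the guarantee for selection cannot be improved. For every $v>1$, it can be improved by a power of $T$. In (b) the models determine $p^0$ exactly, so the remaining error is purely computational.

The next result concerns individual error sequences rather than classes defined by norms.

**Theorem 4 (Cost of a given error profile).** *Fix a rational $\lambda>1$. Let $\bar f_1,\dots,\bar f_T$ and $\bar b_1,\dots,\bar b_T$ be any nonnegative integer multiples of $\log\lambda$ with $\bar b_T=0$, and let $\bar B$ be their barrier (2). For every $Q$ there is a finite family of instances, with $\beta_T=0$ and with $f_t=\bar f_t$ and $b_t=\bar b_t$ almost surely, such that every decoder with $Q$ queries has*
$$d^2\ge2-2\{(Q+2)e^{-\bar B}\}^{1/2}$$
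*on one of them.*

On these instances Theorem 1 gives $d^2\le e^{\bar B}T^3/N$. The cost of generation at a fixed small error is therefore $e^{\bar B}$, up to a factor of order $T^4$, for every such profile.

## 4 Sentence generation with unlabeled data

Fit $m$ to all available sentences, and fit a classifier $\hat c(y|x)$ of *complete* sentences to the labeled ones. Put
$$\hat g(x,y)=m(x)\hat c(y|x),\qquad\eta=h(p^0,\hat g).$$
By the triangle inequality, $\eta$ is at most the sum of the Hellinger errors of $m$ and $\hat c$. These are the quantities bounded by $\eta_m$ and $\eta_b$ in Theorem 1 of [5]. Although $\hat g$ may be hard to condition on $y$, it is easy to sample: write a sentence, then label it.

### 4.1 Training on synthetic pairs

Let $\mathcal F_f$ and $\mathcal F_b$ be finite classes of direct models and prefix classifiers. At a pair $(x,y)$, a classifier has the $T$ *scores* $c(y|x_{1:t})$. A direct model has the scores $r(x_{u+1:t}|x_{1:u},y)$ for $0\le u<t\le T$, at most $T^2$ in number. A model *beats* a list of models at $(x,y)$ if one of its scores strictly exceeds the corresponding score of every model in the list.

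**Algorithm 2 (Committee for a class $\mathcal F$):**

**Step 1 (Initialization):** Give every member of $\mathcal F$ weight one.

**Step 2 (Update):** In each of $M$ rounds, draw a list of $k$ members independently, in proportion to their weights. Then draw a new pair from $\hat g$, and double the weight of each member that beats the list at this pair.

**Step 3 (Output):** Return the list from a uniformly chosen round.

**Lemma 1.** *Suppose that each member has at most $D$ scores. Any fixed member beats the returned list at an independent pair from $\hat g$ with probability at most*
$$\frac1{\log2}\Big(\frac{\log|\mathcal F|}M+\frac D{k+1}\Big).$$

Run Algorithm 2 for both classes. Let $\bar c$ be the average of the $k$ classifiers. Let $\bar r$ be the sentence law obtained by following a uniformly chosen model in the direct list, and redrawing that model uniformly with probability $1/T$ before each word. Its next-word laws are computed by the usual forward recursion, with $k$ evaluations per word.

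The synthetic pairs are a form of back-translation [16]. Lemma 1 combines the symmetry argument for stable lotteries [3] with weight doubling as in [4], and $\bar r$ is the fixed-share mixture of [8].

### 4.2 Theory for the trained generator

For $r\in\mathcal F_f$ and $c\in\mathcal F_b$, let $B(r,c)$ be the barrier computed with the true language model $p_X^0$.

**Theorem 5 (Oracle inequality).** *Let $\delta\in(0,1]$ and $L\ge0$. Take*
$$k=\lceil T^2/\delta\rceil,\qquad M\ge\max\{1,\delta^{-1}\log(|\mathcal F_f||\mathcal F_b|)\},\qquad N\ge e^LT^8/\delta^3.$$
*Then Algorithm 1, with models $\bar r,m,\bar c$ and target $\hat g$, satisfies*
$$\mathbb E\,d^2\le32\eta^2+4\min_{r\in\mathcal F_f,\,c\in\mathcal F_b}P\{B(r,c)>L\}+125\delta,$$
*where the expectation is over the two runs of Algorithm 2.*

**Corollary 1 (Approximation errors multiply).** *Suppose that some pair in $\mathcal F_f\times\mathcal F_b$, together with $p_X^0$, satisfies (5) and (8) with errors $\gamma_f$ and $\gamma_b$. For $a\ge2$ and $L=2a+\log\kappa$,*
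$$\mathbb E\,d^2\le32\eta^2+\frac{24\,T\gamma_f\gamma_b^\alpha}a+125\delta.$$

The real data enter only through $\eta$, with no factor of $T$. The sizes of $\mathcal F_f$ and $\mathcal F_b$ affect only the number of synthetic pairs. Thus the direct model uses the unlabeled data, and its misspecification contributes only in a product with that of the classifier.

The middle term of Theorem 5 vanishes if $\mathcal F_f$ contains the truth. It also vanishes, with $e^L=A|\mathcal D|$, if $\mathcal F_f$ contains the uniform model and some $c\in\mathcal F_b$ satisfies $c(y|x_{1:t})\ge p^0(y|x_{1:t})/A$ for all $t$. In either case the sentence-level rate $\eta_b+\eta_m$ is attained at a decoding cost polynomial in $T$, $1/\delta$ and $e^L$.

Infinite classes can be replaced by finite nets. Lowering classifier values by a factor of at most $e$, and next-word probabilities by a factor of at most $e^{1/T}$, raises the barrier by at most 2. Algorithm 2 enumerates the classes, so we do not claim polynomial training time. The powers of $T$ in $N$ have not been optimized.

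## 5 Benchmark

We compare the methods analytically. Let $T\ge16$, let $Y$ be uniform on $\{\pm1\}^T$, and let $X_t=Y_tU_t$, where the independent signs $U_t$ equal 1 with probability $3/4$. The language model is uniform, hence exact. The direct model uses $3/4+T^{-1/2}/2$ in place of $3/4$. The classifier is exact except at one prefix length $t_0$, where it reports the true posterior conditioned on $y_{t_0}=x_{t_0}$. Then $\kappa=2$, $K_t\le3/T$ and $\sum_t\beta_t=2-\sqrt3$.

The direct model has Hellinger affinity at most $1-1/(8T)$ per word. A method that never passes a prefix of score zero misses an event of probability $1/4$, so its affinity is at most $\sqrt3/2$. Finally, $B\le2\log2$, and $h^2(p^0,g_s)\le3/T$ for $s\in\{T-1,T\}\setminus\{t_0\}$. These facts and (3) give the following.

| Method | Error $d^2$ |
|---|---|
| Direct | at least $2-2e^{-1/8}>0.23$ |
| Indirect, word by word [5, 20] | at least $2-\sqrt3>0.26$ |
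| Indirect, sentence level [5], if $t_0=T$ | $2-\sqrt3$ |
| Twisted sequential Monte Carlo [7, 22] or backtracking [15], at any cost | at least $2-\sqrt3$ |
| Algorithm 1 | at most $24/T+8T^3/N$ |

When $t_0=T$, no selection among the first four rows has error tending to zero.

## Appendix

**Proof of Theorem 1.** Fix $y$ with $p^0(y)>0$. Divide each $w_u$, $u\ge1$, by $p^0(y)$, which does not change (1). Write $\mathbb E_r$ for expectation under $r(\cdot|y)$. Since $q_u$ is a joint density, $\mathbb E_Y\mathbb E_rw_u\le1$ for every $u\ge0$.

Let $\ell_t=p^0(x_{1:t}|y)/r(x_{1:t}|y)$. Under $p^0$ we have $\ell_t/w_u=\exp(b_u+f_{u+1}+\dots+f_t)$. Hence the set
$$G=\{x:\ \ell_t\le e^L\max_{u<t}w_u\ \text{ for all }t\}$$
has conditional probability $P(B\le L|y)$.

For the particles of length $t$, put $\mu_t(\varphi)=\sum_iW^i\varphi(\xi^i)$. Write $\mathbb E_{t-1}$ and ${\rm Var}_{t-1}$ for moments given the first $t-1$ generations. Step 3 gives
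$$\mathbb E_{t-1}\mu_t(\varphi)=\mu_{t-1}\big(\mathbb E_r(\varphi|x_{1:t-1})\big),\qquad\text{so}\qquad\mathbb E\mu_t(\varphi)=\mathbb E_r\varphi.\tag{9}$$

Set $\varphi_t=\mathbb E_r(\ell_T1_G|x_{1:t})$ and $\Gamma_t=\mu_t(\varphi_t)$. By (9), $\Gamma_t$ is a nonnegative martingale with $\Gamma_0=P(B\le L|y)$. We have $\varphi_t\le\ell_t$, and $\varphi_t=0$ if the constraint defining $G$ fails at time $t$. Therefore $\varphi_t\le e^L\max_{u<t}w_u$. Also, (1) gives $W^iw_u(\xi^i)/\pi^i\le t\,\mu_{t-1}(w_u)$ for each $u<t$. It follows that
$${\rm Var}_{t-1}\Gamma_t\le\frac1N\sum_i\frac{(W^i)^2}{\pi^i}\mathbb E_r(\varphi_t^2|\xi^i)\le\frac{te^L}N\,\Gamma_{t-1}\sum_{u<t}\mu_{t-1}(w_u).\tag{10}$$

Let $\Phi(z)=z\log z-z+1$. The inequality $\log z\le z-1$ implies, for $z>0$ and $z'\ge0$,
$$\Phi(z')\le\Phi(z)+\Phi'(z)(z'-z)+\frac{(z'-z)^2}z,\qquad(1-\sqrt{z'})^2\le\Phi(z').$$
Apply the first inequality to $(\Gamma_{t-1},\Gamma_t)$, noting that $\Gamma_t=0$ if $\Gamma_{t-1}=0$. The factor $\Gamma_{t-1}$ in (10) cancels. Thus $\Delta(y)=\mathbb E\Phi(\Gamma_T)-\Phi(\Gamma_0)$ satisfies
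$$\mathbb E_Y\Delta(Y)\le\frac{e^L}N\sum_{t=1}^Tt^2\le\frac{e^LT^3}N.\tag{11}$$

Let $S=\mu_T(\ell_T)$, so that $S\ge\Gamma_T$ and $\mathbb ES=1$. Since $\Phi(\Gamma_0)\le1-\Gamma_0$,
$$\mathbb E(1-\sqrt S)^2\le2-2\mathbb E\sqrt{\Gamma_T}=\mathbb E(1-\sqrt{\Gamma_T})^2+1-\Gamma_0\le2(1-\Gamma_0)+\Delta(y).\tag{12}$$

Now define two random measures on $\mathcal D^T$:
$$\nu(x)=\mu_T(1_{\{x\}})\,\ell_T(x),\qquad\nu'(x)=\mu_T(1_{\{x\}})\,\frac{g(x,y)}{p^0(y)\,r(x|y)}.$$
The total mass of $\nu$ is $S$. Given the particles, the output has law $\bar\nu=\nu'/|\nu'|$, where $|\nu'|$ is the total mass. If $|\nu'|=0$, the law $\bar\nu$ is a point mass. In both cases
$$h(\bar\nu,\nu')=|1-|\nu'|^{1/2}|\le h(\nu,\nu')+|1-\sqrt S|,$$
and so
$$h(\bar\nu,\nu)\le2h(\nu,\nu')+|1-\sqrt S|.$$
By (9), $\mathbb E\nu=p^0(\cdot|y)$ and $\mathbb E_Y\mathbb Eh^2(\nu,\nu')\le h^2(p^0,g)$. Joint convexity of $h^2$ gives $d^2(\hat p_g)\le\mathbb E_Y\mathbb Eh^2(\bar\nu,\nu)$. Minkowski's inequality, (11) and (12) now prove (3).

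In the same way, $\|\bar\nu-\nu\|_1\le2\|\nu-\nu'\|_1+|1-S|$ and $\mathbb E_Y\mathbb E\|\nu-\nu'\|_1\le\|p^0-g\|_1$. Moreover,
$$\tfrac12\mathbb E|1-S|=\mathbb E(1-S)_+\le1-\Gamma_0+\mathbb E(\Gamma_0-\Gamma_T)_+.$$
If $\Gamma_0>0$, Pinsker's inequality for the density $\Gamma_T/\Gamma_0$ bounds the last term by $\{\Gamma_0\Delta(y)/2\}^{1/2}$. If $\Gamma_0=0$, that term is zero. Averaging over $Y$ proves (4). □

**Proof of Theorem 2.** Let $I_t=1\{b_{t-1}>a\}$, which is determined by $(X_{1:t-1},Y)$. Define $z_0=0$ and $z_t=I_t(z_{t-1}+f_t)$.

Suppose that $B>2a+\log\kappa$, and let $t$ attain the maximum in (2). Let $u<t$ be the last index with $b_u\le a$, which exists because $b_0=0$. Then $z_{u+1}=0$ and $I_{u+2}=\dots=I_t=1$. Hence
$$z_t=f_{u+2}+\dots+f_t\ge B-b_u-f_{u+1}>a.$$

Put $\chi(z)=z+e^{-z}-1\ge0$. Since $\mathbb E(e^{-f_t}|X_{1:t-1},Y)\le1$ and $\chi(0)=0$,
$$\mathbb E\{\chi(z_t)|X_{1:t-1},Y\}\le\chi(z_{t-1})+I_tK_t.$$
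Stop at the first time that $z_t>a$, or at $T$. Since $\chi(z)\ge a-1$ for $z>a$, we obtain
$$(a-1)P(\max_tz_t>a)\le\sum_t\mathbb E(I_tK_t).$$
This is the first inequality in (6). The second follows from $I_t\le3\psi_{t-1}$ and $a-1\ge a/2$, both valid for $a\ge2$.

Next let $A_s=\sum_{t>s}\mathbb EK_t$. The density $p^0(x_{1:s},y)\,r(x_{s+1:T}|x_{1:s},y)$ is at squared Hellinger distance $\beta_s$ from $g_s$. By the chain rule, the Kullback–Leibler divergence from $p^0$ to this density is $A_s$. As $h^2$ is at most that divergence, $h^2(p^0,g_s)\le2(\beta_s+A_s)$.

Let $\omega=\min_s(\beta_s+A_s)$, and suppose that $\omega>0$. Since $A_0\ge\omega$ and $A_T=0$, the first index $s$ with $A_s\le\omega/2$ satisfies $1\le s\le T$. For $t\ge s$ we have $\beta_t\ge\omega-A_t\ge\omega/2$. Thus
$$\sum_t\beta_t\,\mathbb EK_t\ge\frac\omega2A_{s-1}\ge\frac{\omega^2}4.$$
Squaring (3) gives
$$d^2(\hat p_g)\le8h^2(p^0,g)+4P(B>L)+2e^LT^3/N.\tag{13}$$
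Taking $L=2a+\log\kappa$ proves (7). □

**Proof of Theorem 3.** Since $\psi_t\le1$, Hölder's inequality and (8) give
$$\Pi\le T\epsilon_f\epsilon_b^\alpha,\qquad\sum_{t>T-k}\mathbb EK_t\le k^\alpha T^{1-\alpha}\epsilon_f\quad(1\le k\le T).\tag{14}$$

*Upper bound in (a).* The case $\rho=1$ is trivial. Otherwise take $a=2$, $L=4+\log\kappa$ and $N=\lceil\kappa T^3/\rho\rceil$ in (13). There are three cases.

- If $\rho=T\epsilon_f$, take $s=0$. Both $A_0$ and $\Pi$ are at most $\rho$.
- If $\rho=T\epsilon_b$, take $s=T$. Then $\beta_T\le\rho$ and $P(B>L)\le\sum_tP(b_t>2)\le3\rho$.
- In the remaining case, $\rho^{1+\alpha}=T\epsilon_f\epsilon_b^\alpha$ and $\rho<T\min(\epsilon_f,\epsilon_b)$. This forces $\alpha>0$ and $\rho>\epsilon_b$. Thus $k=\lceil T\epsilon_b/\rho\rceil\le\min(T,2T\epsilon_b/\rho)$. Choose $s$ uniformly among the last $k$ positions. The mean of $\beta_s$ is at most $\rho$, and (14) gives $A_s\le2\rho$ and $\Pi\le\rho$.

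In each case Theorem 2, (13) and convexity give $d^2\le C\rho$.

*Upper bound in (b).* Since $K_t\le\log2$, (14) gives $\Pi\le\tau$. Take $s=T$, $N=\lfloor Q/(3T)\rfloor\ge Q^{5/6}$ and $a=\frac14\log N\ge2$. Then
$$d^2\le96\tau/\log N+4T^3N^{-1/2}.$$
As $3T\le Q^{1/12}$ and $\tau\ge\epsilon_f\epsilon_b\ge Q^{-1/12}$, the last term is at most $Q^{-1/6}\le12\tau/\log Q$. Also $d^2\le2$ always.

For both lower bounds, suppose that the decoder receives $V$ labeled pairs and classifier draws in total. The risk is then averaged over these data. Take $\mathcal D=\{\pm1\}$, and let $r$ and $m$ be uniform. The label contains independent uniform components $j\in\{1,\dots,16(V+1)\}$ and $z\in\{\pm1\}^T$. In each construction, averaging over $z$ makes $X$ uniform given $j$. Hence $m$ is exact, and the index $j$ of every pair or draw is uniform. With probability at least $15/16$, none of them has the index of the requested label.

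*Lower bound in (a).* Put $k=\min(T,\lfloor T\epsilon_b/\rho\rfloor)\ge1$ and $\theta^2=\rho/(2k)$. Draw independent fair bits $\sigma_j\in\{0,1\}$. Given $y=(j,z)$, let the words be independent, with mean $\sigma_j\theta z_t$ in the last $k$ positions and mean zero elsewhere. Let the classifier be uniform.

In the last $k$ positions, $K_t\le\theta^2$ and $\beta_t\le k\theta^2=\rho/2$. Both vanish elsewhere. Hence $\sum_t\beta_t\le T\epsilon_b$, and (5) holds with $\kappa=2$. The first condition in (8) holds provided that
$$\rho/2\le k^\alpha T^{1-\alpha}\epsilon_f.$$
If $k=T$, this follows from $\rho\le T\epsilon_f$. Otherwise $k\ge T\epsilon_b/(2\rho)$, and it follows from $\rho^{1+\alpha}\le T\epsilon_f\epsilon_b^\alpha$.

The two possible laws of $X$ given $y$ have affinity at most $(1-\theta^2/8)^k$. Their squared distance is therefore at least $2-2e^{-\rho/16}\ge\rho/10$. By the triangle inequality, any law has average squared distance at least $\rho/40$ from the two. Queries reveal nothing about $\sigma_j$, and neither do data with other indices. The Bayes risk is thus at least $\rho/80$.

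*Lower bound in (b).* Put
$$\theta^2=\frac\tau{T\epsilon_b}\in[\epsilon_f,1],\qquad k=\Big\lceil\frac{64\log Q}{\theta^2}\Big\rceil,\qquad\delta=\min\Big(1,\frac{T\epsilon_b}{2k}\Big).$$
Then $k\le65\theta^{-2}\log Q\le T$ and $\delta\ge\min\{1,\tau/(130\log Q)\}$. Add to the label an independent flag that is on with probability $\delta$. Draw independent uniform vectors $\sigma_j\in\{\pm1\}^k$, and define
$$U(x,y)=\sum_{t\le k}\sigma_{j,t}z_tx_t,\qquad H(x,y)=\exp\{\theta(U-\theta k/4)_+\}.$$
Let $\bar H$ be the mean of $H$ for uniform $x$. It depends on neither $\sigma$ nor $y$. If the flag is on, set $p^0(x|y)=2^{-T}H/\bar H$. Otherwise let $X$ be uniform. The classifier reports $p^0(y)$ for $t<k$ and is exact for $t\ge k$.

Flipping one word changes $\log H$ by at most $2\theta$. Each next-word mean therefore has absolute value at most $\tanh\theta\le\theta$. So (5) holds with $\kappa=2$, and $K_t\le\theta^2$. Moreover, $K_t=0$ unless $t\le k$ and the flag is on. The first expression in (8) is thus at most
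$$(\delta k/T)^{1-\alpha}\theta^2\le\epsilon_b^{1-\alpha}\theta^2\le\epsilon_f.$$
Also $\sum_t\beta_t\le2\delta k\le T\epsilon_b$ and $\beta_T=0$.

Call $(x,y)$ a *hit* if $U>\theta k/4$. Since $\log\cosh\theta\ge5\theta^2/12$ on $[0,1]$,
$$\bar H\ge e^{-k\theta^2/4}\cosh^k\theta\ge e^{k\theta^2/6}\ge8.$$
When the flag is on, the true sentence is therefore a hit with probability at least $7/8$. On the other hand, by Hoeffding's inequality, a fixed pair is a hit with probability at most $e^{-k\theta^2/32}\le Q^{-2}$ over $\sigma_j$.

Fix a requested label with index $j$ and the flag on. Only classifier queries with this index, the flag on and $t\ge k$ involve $\sigma_j$. Such a query at label $y'$ returns $p^0(y')/\bar H$ unless it is a hit. Consider a reference run in which all such queries receive this answer and the data avoid index $j$. This run is independent of $\sigma_j$, so its queries and output include a hit with probability at most $(Q+1)Q^{-2}\le1/16$. The real run can be coupled to agree with it unless a hit occurs or the data contain index $j$.

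Hence the real output is a hit with probability at most $1/8$. Its mean total variation error is at least $3/4$. Since $h\ge{\rm TV}$, the Bayes risk is at least $9\delta/16$. □

**Proof of Theorem 4.** Take $\mathcal D=\mathbb Z_D$, with $D$ large and suitably divisible. Let $Y$ be uniform on $\mathbb Z_D^T$, and add one label $\perp$ of probability zero. Let $r$ and $m$ be uniform. Write $\zeta=x-y$ and $F_t=\bar f_1+\dots+\bar f_t$.

Attach $j_t=\bar f_t/\log\lambda$ *marks*, each good or bad, to every string of length $t$. Among the $D$ children of each string, let the patterns of marks have exactly the frequencies of independent marks that are good with probability $1/\lambda$. Assign the patterns to the children by independent uniform permutations, which specify the instance. Under $p^0$, let $X-Y$ be independent of $Y$ and uniform over the strings with only good marks along their prefixes. Then $X$ is uniform and $f_t=\bar f_t$.

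The classifier checks marks according to a fixed last-in, first-out schedule. At time $t$, push the $j_t$ new mark positions onto a stack, and then pop until the height is at most $\bar b_t/\log\lambda$. Let $E_t$ be the resulting height multiplied by $\log\lambda$. Then
$$E_t=\min(E_{t-1}+\bar f_t,\ \bar b_t),\qquad E_0=0.$$
Unrolling this recursion gives $\max_t(E_{t-1}+\bar f_t)=\bar B$.

Call $\zeta_{1:t}$ *alive* if all its marks in the positions popped by time $t$ are good. The fraction of alive strings is $e^{E_t-F_t}$. Set
$$c(y|x_{1:t})=D^{-T}e^{F_t-\bar b_t}\,1\{\zeta_{1:t}\text{ is alive}\}.$$
These values sum over $y$ to $e^{E_t-\bar b_t}\le1$, and the remainder is assigned to $\perp$. On the support, the true posterior is $D^{-T}e^{F_t}$, so $b_t=\bar b_t$. The stack is empty at time $T$, so $\beta_T=0$.

Only classifier queries with $y\ne\perp$ carry information. Extend each such query to a string of length $T$, and count the output as one more query. At most $Q+1$ strings are inspected at each depth. By coupling sampling with and without replacement, we may treat all marks as independent, at a cost in probability of at most $T(Q+1)^2/D\le e^{-\bar B}$.

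Call *critical* the $\bar B/\log\lambda$ positions on the stack at one moment of maximal height. They are popped in order of nonincreasing depth. Strengthen the oracle so that it reveals all noncritical marks along the queried string. Let it also reveal the critical marks in popping order, up to and including the first bad one. This information determines every classifier value along the string. Say that a query *succeeds* if all its critical marks are good.

Consider a query made when no earlier query has succeeded. Suppose that one of its critical marks has been revealed. Then it agrees, up to the depth of that mark, with the earlier query that revealed it. That query found a bad critical mark at the same or a smaller depth, so the new query fails too. If instead none of its critical marks has been revealed, they are independent of the history, and it succeeds with probability $e^{-\bar B}$.

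The output therefore lies in the true support with probability at most $(Q+2)e^{-\bar B}$. A law giving mass $u$ to that support has affinity at most $\sqrt u$ with the truth. Jensen's inequality gives the stated bound on average over the instances, and hence for one of them. □

**Proof of Lemma 1.** Let $\Omega$ be the final total weight, and let $\Delta_i$ be the fraction of the total weight that is doubled in round $i$. Condition on the earlier rounds and on the pair drawn in round $i$. The mean of $\Delta_i$ is then the probability that a $(k+1)$th independent draw from the weights beats the first $k$. By symmetry and a union bound over scores, this is at most $D/(k+1)$. Thus
$$\mathbb E\log\Omega\le\log|\mathcal F|+MD/(k+1).$$
If a fixed member is doubled $R$ times, then $R\log2\le\log\Omega$. Each pair is independent of the list in its round, so the probability in the lemma equals $\mathbb ER/M$. □

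**Proof of Theorem 5.** Fix $r\in\mathcal F_f$ and $c\in\mathcal F_b$. Let $\mathcal A_1$ be the set of pairs at which $r$ or $c$ beats its respective list. Lemma 1 gives $\mathbb E\,\hat g(\mathcal A_1)\le3\delta/\log2$. Since $|P(\mathcal A_1)^{1/2}-\hat g(\mathcal A_1)^{1/2}|\le\eta$,
$$\mathbb EP(\mathcal A_1)\le2\eta^2+6\delta/\log2.$$

Let $\mathcal A_2$ be the event that $p^0(X_{1:t})>4m(X_{1:t})$ for some $t$. Splitting by the first such prefix gives $m(\mathcal A_2)\le P(\mathcal A_2)/4$. Hence $P(\mathcal A_2)\le4h^2(p_X^0,m)\le4\eta^2$.

Under $\bar r$, given any prefix, each entry of the list is used for the next word with probability at least $1/(kT)$. No further redraw occurs with probability at least $(1-1/T)^{T-1}\ge1/e$. Off $\mathcal A_1$, therefore, for all $u<t$,
$$\bar r(x_{u+1:t}|x_{1:u},y)\ge\frac{r(x_{u+1:t}|x_{1:u},y)}{ekT},\qquad\bar c(y|x_{1:t})\ge\frac{c(y|x_{1:t})}k.$$
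Off $\mathcal A_1\cup\mathcal A_2$, the barrier of $(\bar r,m,\bar c)$ is thus at most $B(r,c)+\log(4ek^2T)$. Apply (13) at level $L+\log(4ek^2T)$, and use $k\le2T^2/\delta$. This yields
$$\mathbb Ed^2\le8\eta^2+4\Big[P\{B(r,c)>L\}+6\eta^2+\frac{6\delta}{\log2}\Big]+32e\delta.$$
Finally, $24/\log2+32e<125$. □

**Proof of Corollary 1.** Apply (6) and (14) to the given pair, and substitute in Theorem 5. □
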